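\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{obs}[theorem]{Observation}
\newtheorem{hyp}[theorem]{Hypothesis}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Gaussian Equivalence for the Kernel and Hessian Spectra of Trained MLPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectra of kernels and Hessians of deep networks are usually computed for random weights that are independent of the data. We remove both assumptions when the number of training inputs is comparable to the number of weights. For an MLP of any fixed depth, the Hessian of the training loss has the limiting spectrum of a sum of three explicit matrices. These are a Wishart matrix, a Gaussian matrix whose variance is proportional to the training error, and a correction that is a sum of Kronecker products at every critical point. The result holds simultaneously for all labels and all weights obeying certain norm bounds, and hence at every iteration of every optimizer that respects those bounds. It follows that the tangent kernel of a trained network, including a ReLU network, obeys a Marchenko--Pastur law determined by the covariance of the forward and backward signals. This gives a necessary and sufficient condition for the spectrum of the kernel to be invariant during training.
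\end{abstract}

\section{Introduction}
Most of what random matrix theory says about deep networks concerns networks that have not been trained. \citet{trg} looked for a property that survives training and found one in the row and column exchangeability (RCE) of the weight matrices. They used it to study the kernel of one layer on inputs chosen independently of the weights. They left open how to describe the empirical spectral distribution (ESD) of the Hessian without normality assumptions.

The standard model for that ESD is due to \citet{pb}. They treat the Gauss--Newton and residual parts of the Hessian as freely independent random matrices with Gaussian ingredients. \citet{pw} and \citet{bp} compute the ESD of the Gauss--Newton part, or equivalently of the tangent kernel \citep{jacot}, for one hidden layer with random weights. The latter work, which is the closest to ours, takes the number of inputs proportional to the number of weights. Results for deep networks \citep{fw,yang} also take the weights to be random and independent of the data. Weights that depend on the data have been treated for shallow networks that stay near their initialization \citep{wang} and for models that see a bounded number of projections of the input \citep{ams}. We know of no spectral law for the Hessian or tangent kernel of a deep network at trained weights, on its own training set, with as many inputs as weights.

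We prove such a law (Theorems~\ref{thm:hessian} and~\ref{thm:kernel}). It assumes nothing about the distribution of the weights, their distance from initialization, the labels or the learning rule. It asks for bounded operator norms and for backpropagated signals that are not concentrated on a few neurons. Both conditions can be read off a trained network. The law confirms the Wishart and Gaussian terms of \citet{pb}, gives their correct covariances, and adds a third term of the same order.

The proof exchanges the training inputs for Gaussian surrogates one at a time, following the Lindeberg method of \citet{chatterjee}; see also \citet{bvh}. The main point is that each exchange has a small error with an exponential tail, whatever the weights are. The total error is then so unlikely to be large that we can take a union bound over all networks. \citet{bs} play concentration against the number of parameters in a similar way for another purpose.

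\section{Background}
\subsection{Notation}
We consider an MLP with input dimension $n$, a fixed number $L$ of hidden layers of width $n$, and one output. It has $D=Ln^2$ matrix weights and is trained on $P$ inputs, indexed by $\mu$.

The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm of a matrix or tensor is $\|\cdot\|_F$, and $\odot$ is the entrywise product. For a random scalar, vector or tensor $Z$, we write $\|Z\|_{L^p}$ for the $L^p$ norm of its Euclidean length. The ESD of a symmetric matrix $X$ is $\rho_X$, and $s_X(z)=\int(\lambda-z)^{-1}d\rho_X(\lambda)$. The L\'evy distance between distributions is $d$.

We set $\Lambda=n^{\kappa}$, where $\kappa>0$ is a small constant depending only on $L$. We write $a\lesssim b$ if $a\le\Lambda^{k}b$ for large $n$, where $k$ depends only on $L$. We write $Z=O_*(t)$ if $\|Z\|_{L^p}\lesssim pt$ for all $p\ge2$, with the same $k$ for every $p$. This implies
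\begin{equation}\label{eq:subexp}
\E\exp\big(|Z|/(\Lambda^{k}t)\big)\le2
\end{equation}
for some such $k$.

\subsection{Exchangeability}
Relabeling the neurons of a hidden layer conjugates the Hessian by a permutation matrix and leaves the tangent kernel unchanged. Any fixed network acquires RCE hidden weight matrices if its neurons are relabeled at random. Therefore a spectral law that uses nothing about the distribution of the weights except RCE must be a law for individual networks. We look for one that holds for all of them at once.

\subsection{Kernels and Hessians of MLPs}
The forward and backward passes at an input $x$ are
\begin{gather*}
a^0=x,\qquad h^l=W_la^{l-1}+b_l,\qquad a^l=\sigma(h^l),\qquad f(x)=n^{-1/2}\,w\cdot a^L+b,\\
\beta^L=w,\qquad \delta^l=\sigma'(h^l)\odot\beta^l,\qquad \beta^{l-1}=W_l^T\delta^l .
\end{gather*}
Collect the signals in $y=(a^0,\dots,a^{L-1},\delta^1,\dots,\delta^L)\in\R^{2Ln}$. Derivatives will be taken with respect to $(W_1,\dots,W_L)\in\R^D$. The other parameters add $O(n)$ rows and columns to the Hessian and do not affect its limiting ESD.

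The gradient is $\sqrt n\,\nabla f=\phi(y)$, where $\phi(y)=\big(\delta^l(a^{l-1})^T\big)_{l\le L}$. The \emph{tangent kernel} on the training set is the $P\times P$ matrix
\[
\Theta_{\mu\nu}=\frac1P\,\phi(y_\mu)\cdot\phi(y_\nu)=\frac1P\sum_{l=1}^L(\delta^l_\mu\cdot\delta^l_\nu)(a^{l-1}_\mu\cdot a^{l-1}_\nu).
\]
Each summand is the product of a backward and a forward layer-wise kernel.

For the second derivative, move the weights in a direction $V=(V_l)_l$. Put $u_l=V_la^{l-1}$ and $v_l=V_l^T\delta^l$. The pre-activations have derivatives $\dot h^1=u_1$ and $\dot h^l=u_l+W_l(\sigma'(h^{l-1})\odot\dot h^{l-1})$. Differentiating once more and collecting terms from the last layer downwards gives
\begin{equation}\label{eq:B}
\sqrt n\,\ddot f=\sum_{l=1}^L\sum_{j}\beta^l_j\sigma''(h^l_j)(\dot h^l_j)^2+2\sum_{l=2}^Lv_l\cdot\big(\sigma'(h^{l-1})\odot\dot h^{l-1}\big).
\end{equation}
Let $B$ be the symmetric $2Ln\times2Ln$ matrix of this quadratic form in $(u,v)$. Define the $D\times2Ln$ matrix $R(y)$, which is linear in $y$, by $R(y)^TV=(u,v)$. Then $\sqrt n\,\nabla^2f=R(y)BR(y)^T$.

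Let the loss be $\frac1P\sum_\mu\ell_\mu(f(x_\mu))$, where the twice differentiable functions $\ell_\mu$ carry the labels. Write $r_\mu=\ell_\mu'(f(x_\mu))$ and $c_\mu=\ell_\mu''(f(x_\mu))$. The Hessian of the loss, multiplied by $n$, is
\begin{equation}\label{eq:H}
H=\frac1P\sum_{\mu}\Big(c_\mu\,\phi(y_\mu)\phi(y_\mu)^T+\sqrt n\,r_\mu\,R(y_\mu)B_\mu R(y_\mu)^T\Big).
\end{equation}

We will need the bilinear map
\[
T(Y,B)=\sum_{i,j}Y_{ij}\,R(e_i)BR(e_j)^T,\qquad\text{so that}\quad T(yy^T,B)=R(y)BR(y)^T .
\]
The matrix $T(Y,B)$ is a sum of boundedly many Kronecker products of $n\times n$ blocks of $Y$ and $B$, some composed with the map $V_l\mapsto V_l^T$. From the definition of $R$,
\begin{equation}\label{eq:R}
\|R(y)\|\le\|y\|,\qquad\|R(y)\|_F=\sqrt n\,\|y\| .
\end{equation}
Each coordinate of $R(y)\omega$ is a sum of two coordinates of $y\otimes\omega$, and no coordinate is used twice. Hence $y\otimes\omega\mapsto R(y)\omega$ extends to a linear map on tensors of norm $\sqrt2$, and $Y\otimes B\mapsto T(Y,B)$ extends to one of norm at most $2$.

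\subsection{Spectra of Gaussian models}
For $\gamma>0$ and a distribution $\nu$ on $[0,\infty)$, let $\mathcal M_\gamma(\nu)$ be the Marchenko--Pastur law. Its Stieltjes transform $m$ solves
\begin{equation}\label{eq:mp}
z=-\frac1m+\gamma\int\frac{t}{1+tm}\,d\nu(t).
\end{equation}
It depends continuously on $(\gamma,\nu)$.

\begin{theorem}[\citealp{silverstein}]\label{thm:mp}
Let $\psi_1,\dots,\psi_P$ be IID $\mathcal N(0,\Sigma)$ in $\R^D$. If $D/P\to\gamma$ and $\rho_\Sigma\to\nu$ weakly, then the ESD of $(\psi_\mu\cdot\psi_{\mu'}/P)_{\mu\mu'}$ converges weakly to $\mathcal M_\gamma(\nu)$ almost surely.
\end{theorem}

\begin{theorem}[\citealp{bbvh}]\label{thm:free}
Let $X$ be a fixed symmetric matrix and $N$ a symmetric matrix with centered, jointly Gaussian entries. For $\Im z>0$, let $G$ be the unique solution with positive imaginary part of $G=(X-z-\E[NGN])^{-1}$. Then
\[
\big\|\E(X+N-z)^{-1}-G\big\|\le(\Im z)^{-5}\,\|\E N^2\|\sup_{\|M\|_F=1}\Var\tr(MN).
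\]
\end{theorem}

\section{Exchanging Training Inputs for Gaussian Ones}\label{sec:exchange}
Our only probabilistic assumption concerns the inputs.

\begin{hyp}\label{hyp:data}
The inputs are $x_\mu=\Psi(\xi_\mu)$, where the $\xi_\mu$ are IID standard Gaussian vectors of any finite dimension. The map $\Psi$ is $\Lambda$-Lipschitz and $\|\Psi\|\le\Lambda\sqrt n$. Also $n^2/\Lambda\le P\le\Lambda n^2$.
\end{hyp}

This model includes the outputs of Lipschitz generative networks, as in \citet{seddik}. It includes Gaussian inputs after projection onto a ball, which with high probability changes no training input.

\begin{hyp}\label{hyp:net}
\emph{(a)} The quantities $|\sigma(0)|$, $\sup|\sigma'|$, $\sup|\sigma''|$, $\sup|\sigma'''|$, $\|W_l\|$, $\|b_l\|/\sqrt n$ and $\|w\|/\sqrt n$ are at most $\Lambda$.
\emph{(b)} On every training input, $|r_\mu|$, $|c_\mu|$ and all entries of $\beta^1,\dots,\beta^L$ are at most $\Lambda$ in absolute value.
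\end{hyp}

The entries of $\beta^l$ are of order one in the usual scaling, so (b) leaves a polynomial margin. Write $\theta$ for $(W_l,b_l)_l$ and $w$ together. From now on we clip the entries of each $\beta^l$ to $[-\Lambda,\Lambda]$ during the backward pass. By (b), this changes nothing on the training set.

\begin{obs}\label{obs:lip}
For all $\theta$ satisfying Hypothesis~\ref{hyp:net}(a) and all $\xi$, we have $\|y\|\lesssim\sqrt n$ and $\|B\|\lesssim1$. The map $\xi\mapsto(y,B)$ has Lipschitz constant $\lesssim1$ for the Euclidean and Frobenius norms. The map $\theta\mapsto(y,B)$ has Lipschitz constant $n^{O(1)}$.
\end{obs}

For $y$ this follows by induction over the layers, since both factors of $\delta^l$ have bounded entries. The blocks of $B$ are sums of products of weight matrices and bounded diagonal matrices whose diagonals are Lipschitz. The claims for $B$ then follow from $\|X\Delta X'\|_F\le\|X\|\|\Delta\|_F\|X'\|$.

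For fixed $\theta$, take expectations over one fresh input and set
\[
\bar y=\E y,\qquad\tilde y=y-\bar y,\qquad C=\E\tilde y\tilde y^T,\qquad\bar B=\E B,\qquad\tilde B=B-\bar B .
\]
Let $\tilde H$ be~\eqref{eq:H} with each $y_\mu$ replaced by $\tilde y_\mu$. The vector $\phi(y)-\phi(\tilde y)$ and the columns of $R(y)-R(\tilde y)$ lie in the range of $R(\bar y)$. So $H$ and $\tilde H$ have the same compression to a subspace of codimension at most $2Ln$, and
\begin{equation}\label{eq:rank}
\operatorname{rank}(H-\tilde H)\le4Ln .
\end{equation}

Put $Q=T(\tilde y\tilde y^T-C,\tilde B)$ and $\bar Q=\E\,T(\tilde y\tilde y^T,B)$. By bilinearity,
\[
T(\tilde y\tilde y^T,B)=(Q-\E Q)+T(\tilde y\tilde y^T-C,\bar B)+T(C,\tilde B)+\bar Q .
\]
When we sum over the training set, the last three terms involve it only through
\[
\hat Y=\frac1P\sum_\mu r_\mu(\tilde y_\mu\tilde y_\mu^T-C),\qquad\hat B=\frac1P\sum_\mu r_\mu\tilde B_\mu,\qquad\bar r=\frac1P\sum_\mu r_\mu .
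\]
Thus $\tilde H=A+\sum_\mu Z_\mu$, where
\begin{align}
A&=\sqrt n\,\big(T(\hat Y,\bar B)+T(C,\hat B)+\bar r\,\bar Q\big),\label{eq:A}\\
Z_\mu&=\frac{c_\mu}P\,\phi(\tilde y_\mu)\phi(\tilde y_\mu)^T+\frac{\sqrt n\,r_\mu}P\,(Q_\mu-\E Q).\notag
\end{align}
The number $\bar r$ is the derivative of the loss in the output bias, so it vanishes at critical points.

We now build a surrogate for $Z_\mu$. Let $g\sim\mathcal N(0,C)$ and $\Sigma=\Sigma(C)=\Cov\phi(g)$. Index $\R^D$ by $(l,j,i)$ and write $C(\cdot,\cdot)$ for the entry of $C$ belonging to two signals. Wick's formula gives
\begin{equation}\label{eq:wick}
\Sigma_{(l,j,i),(l',j',i')}=C(\delta^l_j,\delta^{l'}_{j'})\,C(a^{l-1}_i,a^{l'-1}_{i'})+C(\delta^l_j,a^{l'-1}_{i'})\,C(a^{l-1}_i,\delta^{l'}_{j'}).
\end{equation}
Let $\tilde B'$ be a copy of $\tilde B$ independent of $g$. Let $S$ be the centered Gaussian symmetric matrix with the same entry covariances as
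\[
Q'=T(gg^T-C,\tilde B').
\]
With independent $\psi_\mu\sim\mathcal N(0,\Sigma)$ and independent copies $S_\mu$ of $S$, define
\[
Z'_\mu=\frac{c_\mu}P\,\psi_\mu\psi_\mu^T+\frac{\sqrt n\,r_\mu}P\,S_\mu .
\]
One exchange costs little, whatever matrix it is added to (see Appendix~\ref{app:step}).

\begin{prop}\label{prop:step}
Fix $\theta$ satisfying Hypothesis~\ref{hyp:net}(a), numbers $|c_\mu|,|r_\mu|\le\Lambda$, a real symmetric matrix $X$, and $z$ with $\Im z\ge1/\Lambda$. Under Hypothesis~\ref{hyp:data},
\[
\tr(X+Z_\mu-z)^{-1}-\E\tr(X+Z'_\mu-z)^{-1}=O_*(n^{-1/6}),
\]
uniformly in all the fixed quantities.
\end{prop}

\section{Spectra of Trained MLPs}
\subsection{The Hessian}
Let $\varepsilon=\frac1P\sum_\mu r_\mu^2$. For the squared loss this is the mean squared training error. The matrix $A+\sum_\mu Z'_\mu$ has the distribution of
\begin{equation}\label{eq:model}
H'=A+\frac1P\sum_\mu c_\mu\psi_\mu\psi_\mu^T+\sqrt{\frac{n\varepsilon}P}\;S .
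\end{equation}
We write $\E'$ for expectation over the Gaussian surrogates alone.

\begin{theorem}\label{thm:hessian}
There is $\kappa=\kappa(L)>0$ such that, under Hypothesis~\ref{hyp:data} and for large $n$, the following holds with probability at least $1-e^{-n^2}$ over the training inputs. For all parameters and loss functions satisfying Hypothesis~\ref{hyp:net}, and all $z$ with $|z|\le\Lambda$ and $\Im z\ge1/\Lambda$,
\[
|s_H(z)-\E's_{H'}(z)|\le n^{-1/7}.
\]
\end{theorem}

\begin{proof}
First regard $\omega=(\theta,(c_\mu),(r_\mu),\hat Y,\hat B,z)$ as a list of free deterministic parameters. They satisfy the bounds above, and $\hat Y,\hat B$ are any symmetric matrices with entries at most $n^2$ in absolute value. This fixes $A$ through~\eqref{eq:A}. Put $F(X)=\tr(X-z)^{-1}$ and
\[
X_\mu=A+\sum_{\nu<\mu}Z_\nu+\sum_{\nu>\mu}Z'_\nu,\qquad\Delta_\mu=\E'\big[F(X_\mu+Z_\mu)-F(X_\mu+Z'_\mu)\big].
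\]
The sum $\sum_\mu\Delta_\mu$ telescopes to $F(A+\sum_\mu Z_\mu)-\E'F(H')$.

The variable $\Delta_\mu$ depends only on $\xi_1,\dots,\xi_\mu$, and $X_\mu$ is independent of $(Z_\mu,Z'_\mu)$. By Proposition~\ref{prop:step} and Minkowski's inequality, $\Delta_\mu=O_*(n^{-1/6})$ conditionally on $\xi_1,\dots,\xi_{\mu-1}$. Applying~\eqref{eq:subexp} successively,
\begin{equation}\label{eq:tail}
\mathbb P\Big(\sum_\mu|\Delta_\mu|>\tfrac12Dn^{-1/7}\Big)\le2^P\exp\big(-\Lambda^{-k}n^{2+1/42}\big).
\end{equation}

The list $\omega$ has $O(n^2+P)$ real coordinates, each of polynomial size. The matrices $A$ and $Z_\mu$ and the covariances of $\psi_\mu$ and $S$ are $n^{O(1)}$-Lipschitz in $\omega$, by Observation~\ref{obs:lip}. Couple the Gaussians for different $\omega$ through the square roots of their covariances, and use $\|\Gamma_1^{1/2}-\Gamma_2^{1/2}\|\le\|\Gamma_1-\Gamma_2\|^{1/2}$. Then, for every training set, $\sum_\mu\Delta_\mu$ is H\"older continuous in $\omega$ with exponent $1/2$ and constant $n^{O(1)}$. So there is a net of cardinality $\exp(O(\Lambda n^2\log n))$ that determines this sum everywhere to within $1$.

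For small $\kappa$, a union bound in~\eqref{eq:tail} shows that with probability at least $1-e^{-n^2}$,
\[
\Big|\sum_\mu\Delta_\mu\Big|\le\tfrac12Dn^{-1/7}+1\qquad\text{for every }\omega .
\]
On this event we may substitute the actual, data-dependent values of $\omega$, for which $A+\sum_\mu Z_\mu=\tilde H$. Finally, interlacing and~\eqref{eq:rank} give $|s_H(z)-s_{\tilde H}(z)|\lesssim1/n$.
\end{proof}

In particular $\rho_H-\E'\rho_{H'}\to0$ vaguely along any sequence of trained networks satisfying the hypotheses. No union bound over optimizers or iterations is needed.

The freeness assumed by \citet{pb} holds in an operator-valued form (see Appendix~\ref{app:free}).

\begin{cor}\label{cor:dyson}
In Theorem~\ref{thm:hessian} we may replace $\E's_{H'}(z)$ by $\E'\frac1D\tr G$, at the cost of doubling the error. Here $G$ is the solution with positive imaginary part of
\[
G=\Big(A+\frac1P\sum_\mu c_\mu\psi_\mu\psi_\mu^T-z-\frac{n\varepsilon}P\,\E_S[SGS]\Big)^{-1}.
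\]
\end{cor}

The term $A$ has no counterpart in their Wishart plus Wigner model, but it is not of lower order. For example, fix $\theta$ and let the $r_\mu$ be independent random signs. Then the first term of $A$ and the last term of $H'$ have mean squared Frobenius norms
\[
\frac nP\,\E\|T(\tilde y\tilde y^T-C,\bar B)\|_F^2\qquad\text{and}\qquad\frac nP\,\E\|T(gg^T-C,\tilde B')\|_F^2 .
\]
The mean of $B$ enters the first just as its fluctuation enters the second.

\subsection{The tangent kernel}
If a network fits its training set exactly under the squared loss, then $r_\mu=0$ and $c_\mu=1$, and $H$ has the same non-zero eigenvalues as $\Theta$. For $\Theta$ we can weaken Hypothesis~\ref{hyp:net}, allow ReLU activations, and use only quantities measured on the training set.

In this subsection $y$ and $\beta^l$ denote the exact, unclipped signals. Let $\hat C$ be the empirical covariance of $y_1,\dots,y_P$. Call a triple $(\mu,l,j)$ \emph{irregular} if $|\beta^l_{\mu j}|>\Lambda$, or if $\sigma$ is the ReLU and $|h^l_{\mu j}|\le1/\Lambda$.

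\begin{theorem}\label{thm:kernel}
Fix $K\ge1$. Assume Hypothesis~\ref{hyp:data}, with $\|\Psi\|\le K\sqrt n$ and $1/K\le P/n^2\le K$. Let $\sigma$ be the ReLU, or let $|\sigma(0)|$, $|\sigma'|$ and $|\sigma''|$ be at most $K$. Let the weights depend on the training set in any way, subject to $\|W_l\|\le K$, $\|b_l\|,\|w\|\le K\sqrt n$ and
\begin{equation}\label{eq:irregular}
\frac1{nP}\sum_{(\mu,l,j)\ \mathrm{irregular}}(\beta^l_{\mu j})^2\xrightarrow{p}0 .
\end{equation}
Then
\[
d\Big(\rho_\Theta,\ \mathcal M_{D/P}\big(\rho_{\Sigma(\hat C)}\big)\Big)\xrightarrow{p}0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:kernel}. The first term of~\eqref{eq:wick} is the Kronecker factorization behind K-FAC. \citet{mg} expressed the error of that factorization through cumulants of the signals. Theorem~\ref{thm:kernel} shows that, for the ESD, the cumulants of order three and four never matter under its hypotheses, even if individual neurons are far from Gaussian. What remains is the second term of~\eqref{eq:wick}, which couples the forward and backward passes.

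The map $\mathcal M_\gamma$ is injective, so we obtain an exact criterion for invariance.

\begin{cor}\label{cor:invariance}
Let two sequences of networks on the same training inputs satisfy the conditions of Theorem~\ref{thm:kernel}. Denote their kernels by $\Theta_0,\Theta_1$ and their signal covariances by $\hat C_0,\hat C_1$. Then
\[
d(\rho_{\Theta_0},\rho_{\Theta_1})\xrightarrow{p}0\quad\text{if and only if}\quad d\big(\rho_{\Sigma(\hat C_0)},\rho_{\Sigma(\hat C_1)}\big)\xrightarrow{p}0 .
\]
\end{cor}

The two networks may be the initial and final states of a training run of any length.

\subsection{The Ergodic Problem}
\citet{trg} needed an ergodic hypothesis to pass from an average over networks to a single network. Theorems~\ref{thm:hessian} and~\ref{thm:kernel} are statements about single networks and need no such hypothesis. They also locate the randomness that can remain. Applying Corollary~\ref{cor:invariance} to two independent runs shows that the ESD of the kernel is independent of the random seed exactly when the ESD of $\Sigma(\hat C)$ is.

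There is a similar statement about the data. The proof of Theorem~\ref{thm:kernel} compares $\rho_\Theta$ with a law that depends only on $\theta$ and the input distribution. So the kernel has the same limiting ESD on the training set as on $P$ fresh inputs, provided~\eqref{eq:irregular} holds on both. This is true even for a network that has memorized random labels.

\section{Discussion and Conclusion}
We showed that the bulk spectra of the Hessian and tangent kernel of a trained MLP are those of explicit Gaussian models. Normality appears in the conclusion without being assumed of the weights or the signals. The dependence created by training is absorbed by a few moments, because the event that a fixed network violates the law is too rare for $O(n^2)$ parameters to exploit.

The results have limits. They describe the bulk and say nothing about $o(n^2)$ outlying eigenvalues. They take the moments $C$ and $A$ and the covariance of $B$ from the trained network, and do not predict how these evolve. We have not proved that any particular optimizer maintains Hypothesis~\ref{hyp:net}. Our argument needs some condition on the backward signals, since a readout concentrated on one neuron multiplies all earlier backward signals by a scalar that varies from input to input. For ReLU networks we treat the kernel but not the residual part of the Hessian.

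A natural next step is to determine the evolution of $\Sigma(C)$ and $A$ under a specific learning rule. By Theorem~\ref{thm:hessian} and Corollary~\ref{cor:invariance}, these are the objects that a dynamical theory of the bulk spectra has to track, together with the residuals and the covariance of $B$.

\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Moments of Lipschitz signals}\label{app:moments}
For a locally Lipschitz function $F$ of a standard Gaussian vector, with values in a Euclidean space, the inequality of \citet{pisier} gives
\begin{equation}\label{eq:pisier}
\|F-\E F\|_{L^p}\le C_0\sqrt p\,\big\|\|\nabla F\|_F\big\|_{L^p},\qquad p\ge2,
\end{equation}
where $C_0$ is absolute. We iterate it, as in \citet{aw}. The third-order case of (iii) below is a standard consequence of the Poincar\'e inequality; see \citet{eldan}.

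\begin{lemma}\label{lem:moments}
Let $v$ be a centered function of a standard Gaussian vector, of any dimension, with Lipschitz constant $\lesssim1$. Let $\mathcal L$ denote a linear map into a Euclidean space.
\begin{enumerate}
\item[(i)] $\|\mathcal Lv\|_{L^p}\lesssim\sqrt p\,\|\mathcal L\|_F$. In particular $\|\Cov v\|\lesssim1$.
\item[(ii)] $\|\mathcal L(v\otimes v-\E\,v\otimes v)\|_{L^p}\lesssim p\,\|\mathcal L\|_F$.
\item[(iii)] If one index of the third or fourth cumulant tensor of $v$ is fixed, the remaining slice has Frobenius norm $\lesssim1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from~\eqref{eq:pisier} and $\|\mathcal L\nabla v\|_F\le\|\mathcal L\|_F\|\nabla v\|$.

For (ii), the gradient has Frobenius norm $\lesssim\|\mathcal L(\cdot\otimes v)\|_F+\|\mathcal L(v\otimes\cdot)\|_F$. Each of these two matrices is a linear function of $v$ with coefficient norm $\|\mathcal L\|_F$. Apply (i) and then~\eqref{eq:pisier}.

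For (iii), test the $i$th slice against a symmetric tensor $U$ with $\|U\|_F=1$. For the third cumulant the result is $\Cov(v_i,U(v,v))$, which is $\lesssim1$ by (i) and (ii). For the fourth it is
\[
\Cov\big(v_i,\ U(v,v,v)-3U(\Cov v,v)\big).
\]
The second argument has gradient $3U(v\otimes v-\Cov v,\cdot)$ in $v$. Its variance is therefore $\lesssim1$, by (ii) and~\eqref{eq:pisier}.
\end{proof}

Apply the lemma to $v=(\tilde y,\tilde B)$. Since $\tilde y$ has only $2Ln$ coordinates, summing over slices gives
\begin{equation}\label{eq:cumulants}
\|C\|_F,\quad\|\E\,\tilde y\otimes\tilde B\|_F,\quad\|\E\,\tilde y\otimes\tilde y\otimes\tilde B\|_F,\quad\|\kappa_4(\tilde y)\|_F\ \lesssim\ \sqrt n,
\end{equation}
where $\kappa_4$ is the fourth cumulant tensor. Also $\|\tilde B\|_F\lesssim\sqrt n$. By the bound on the norm of $T$,
\begin{equation}\label{eq:small}
\|T(C,\tilde B)\|_F\lesssim n,\qquad\|\E Q\|_F\lesssim\sqrt n .
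\end{equation}
The matrix $T(C,\tilde B)$ is an average of matrices $R(\tilde y')\tilde BR(\tilde y')^T$ over a copy $\tilde y'$ of $\tilde y$. So~\eqref{eq:R} gives the deterministic bounds
\begin{equation}\label{eq:Qnorms}
\|Q\|\lesssim n,\qquad\|Q\|_F\lesssim n^{3/2},\qquad\tr|Q|\lesssim n^2 ,
\end{equation}
and the same bounds hold for $\E Q$.

For a fixed $D\times D$ matrix $M$, put $m_M(y)=R(y)^TMR(y)$ and $\bar m_M=\E\,m_M(\tilde y)=\E\,m_M(g)$. The linear map $y\otimes y\mapsto m_M(y)$ has coefficient norm at most $2\|M\|_F$. By Lemma~\ref{lem:moments}(ii),
\begin{equation}\label{eq:m}
\|m_M(\tilde y)-\bar m_M\|_F=O_*(\|M\|_F),\qquad\|m_M(g)-\bar m_M\|_F=O_*(\|M\|_F).
\end{equation}

\subsection{The size of $S$ and the Dyson equation}\label{app:free}
We claim that
\begin{equation}\label{eq:S}
\|\E S^2\|\lesssim n,\qquad\sup_{\|M\|_F=1}\Var\tr(MS)\lesssim1 .
\end{equation}
Both quantities are unchanged if $S$ is replaced by $Q'$.

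Given $\tilde B'$, the matrix $Q'$ is the centered version of $R(g)\tilde B'R(g)^T$. Hence $\E Q'^2\preceq\E(R(g)\tilde B'R(g)^T)^2$. For a unit vector $V$, the quadratic form of the right side is
\[
\lesssim\E\,\|g\|^2\|R(g)^TV\|^2\lesssim n .
\]
Here we used $\E\|R(g)^TV\|^2\le2\|C\|$ and the equivalence of Gaussian moments.

Next, $\tr(MQ')=\tr\big((m_M(g)-\bar m_M)\tilde B'\big)$. Lemma~\ref{lem:moments}(i), applied conditionally on $g$, and~\eqref{eq:m} give the second bound in~\eqref{eq:S}.

Now apply Theorem~\ref{thm:free} with $N=\sqrt{n\varepsilon/P}\,S$, conditionally on the $\psi_\mu$. Since $n\varepsilon/P\lesssim1/n$, the error is $\lesssim1/n$. This proves Corollary~\ref{cor:dyson}.

We also record a fourth moment. Write $S=\sum_a\zeta_aS_a$ with independent standard Gaussians $\zeta_a$. Wick's formula and $\tr(S_aS_bS_aS_b)\le\tr(S_a^2S_b^2)$ give
\begin{equation}\label{eq:S4}
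\E\tr S^4\le3\tr(\E S^2)^2\lesssim n^4 .
\end{equation}

\subsection{The cost of one exchange}\label{app:step}
We prove Proposition~\ref{prop:step}, dropping the index $\mu$. Write
\[
Z=\frac cP\,\phi\phi^T+N,\qquad\phi=\phi(\tilde y),\qquad N=\alpha(Q-\E Q),\qquad\alpha=\frac{\sqrt n\,r}P,
\]
so that $|\alpha|\lesssim n^{-3/2}$. By~\eqref{eq:Qnorms}, $\|N\|\lesssim n^{-1/2}$ and $\|N\|_F\lesssim1$.

Let $G=(X-z)^{-1}$ and $G_N=(X+N-z)^{-1}$. Both have norm at most $\Lambda$. The Sherman--Morrison formula and the resolvent expansion give
\begin{equation}\label{eq:expand}
\tr(X+Z-z)^{-1}-\tr G=-\frac{c\,\phi^TG_N^2\phi/P}{1+c\,\phi^TG_N\phi/P}-\tr(G^2N)+\tr(G^2NGN)+\mathcal R,
\end{equation}
where $|\mathcal R|\lesssim\|N\|\|N\|_F^2\lesssim n^{-1/2}$. We show that each of the three main terms is close to a deterministic number, and that the surrogate gives the same numbers. Complex matrices are handled by taking real and imaginary parts.

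\paragraph{The rank-one term.}
Let $t_i=\tr(\Sigma G^i)/P$ for $i=1,2$. We have $\|\phi\|\lesssim n$, and $\phi$ has Lipschitz constant $\lesssim\sqrt n$ in $\xi$. So $\phi^TG^i\phi/P$ has Lipschitz constant $\lesssim n^{-1/2}$, and it differs from its mean by $O_*(n^{-1/2})$.

To find the mean, note that $\phi(y)$ consists of some of the coordinates of $y\otimes y$. Therefore
\[
\E\phi\phi^T=\Sigma+(\E\phi)(\E\phi)^T+\mathcal K,
\]
where $\mathcal K$ is a submatrix of $\kappa_4(\tilde y)$. By~\eqref{eq:cumulants},
\[
|\E\phi^TG^i\phi-\tr(\Sigma G^i)|\lesssim\|C\|_F^2+\sqrt D\,\|\mathcal K\|_F\lesssim n^{3/2}.
\]
Since $\|G_N^i-G^i\|\lesssim n^{-1/2}$, we conclude that $\phi^TG_N^i\phi/P=t_i+O_*(n^{-1/2})$.

The denominators cannot be small. Suppose $t=\int(\lambda-z)^{-1}d\rho$ for a positive measure $\rho$ of mass $\mathfrak m$. Then $\Im t\ge|t|^2\Im z/\mathfrak m$ by Cauchy--Schwarz. Considering the cases $|ct|\le1/2$ and $|ct|>1/2$ separately gives
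\begin{equation}\label{eq:denominator}
|1+ct|^{-1}\le2+4|c|\,\mathfrak m/\Im z .
\end{equation}
This applies to $\phi^TG_N\phi/P$ and to $t_1$, with masses $\|\phi\|^2/P\lesssim1$ and $\tr\Sigma/P\lesssim1$. Hence the first term of~\eqref{eq:expand} equals
\[
-\frac{c\,t_2}{1+c\,t_1}+O_*(n^{-1/2}).
\]

\paragraph{The linear term.}
Let $M=G^2$, which is symmetric with $\|M\|\lesssim1$ and $\|M\|_F\lesssim n$. Regard $U=\tr(MQ)$ as a function of $(\tilde y,\tilde B)$.

Its gradient in $\tilde B$ is $m_M(\tilde y)-\bar m_M$, which has norm $O_*(n)$ by~\eqref{eq:m}. Its gradient in $\tilde y$ is the vector $J$ given by
\[
J\cdot e=2\tr\big(MR(e)\tilde BR(\tilde y)^T\big).
\]
This is a bilinear function of $(\tilde y,\tilde B)$ with coefficient norm at most $4\|M\|_F$. So $\|J-\E J\|=O_*(n)$ by Lemma~\ref{lem:moments}(ii). For the mean we use the operator norm of $M$. If $\|e\|=1$, then~\eqref{eq:R} and~\eqref{eq:cumulants} give
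\[
|\E J\cdot e|\le2\|M\|\,\|R(e)\|_F\,\big\|\E[\tilde BR(\tilde y)^T]\big\|_F\lesssim n .
\]

Now~\eqref{eq:pisier} and Observation~\ref{obs:lip} give $\|U-\E U\|_{L^p}\lesssim p^{3/2}n$. On the other hand, $|U-\E U|\lesssim n^2$ always, by~\eqref{eq:Qnorms}. Therefore
\[
\|\tr(G^2N)\|_{L^p}\lesssim\min\big(p^{3/2}n^{-1/2},\,n^{1/2}\big)\le\big(p^{3/2}n^{-1/2}\big)^{2/3}\big(n^{1/2}\big)^{1/3}=p\,n^{-1/6}.
\]
The linear term is $O_*(n^{-1/6})$.

\paragraph{The quadratic term.}
By~\eqref{eq:small}, $Q-\E Q$ differs from $R(\tilde y)\tilde BR(\tilde y)^T$ by $\lesssim n$ in Frobenius norm. Both matrices have Frobenius norm $\lesssim n^{3/2}$. So, up to an error $\lesssim\alpha^2n^{5/2}$, the quadratic term equals
\[
\alpha^2\tr\big(m_{G^2}(\tilde y)\,\tilde B\,m_G(\tilde y)\,\tilde B\big).
\]
The matrices $m_{G^i}(\tilde y)$ and their means have operator norm $\lesssim n$ and Frobenius norm $\lesssim n^{3/2}$. By~\eqref{eq:m}, replacing them by their means changes the trace by $O_*(n^{5/2})$.

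What is left is $\tr(\bar m_{G^2}\tilde B\bar m_G\tilde B)$, which has Lipschitz constant $\lesssim n^{5/2}$ in $\xi$. Let $q$ be its expectation. Since $\alpha^2\lesssim n^{-3}$, the quadratic term equals $\alpha^2q+O_*(n^{-1/2})$.

\paragraph{The surrogate.}
Expansion~\eqref{eq:expand} also holds for $Z'$, with $\psi$ in place of $\phi$ and $N'=\alpha S$ in place of $N$. Here only expectations are needed. By~\eqref{eq:S} and~\eqref{eq:S4}, the $L^4$ norms of $\|N'\|$ and $\|N'\|_F$ are $\lesssim n^{-1/2}$ and $\lesssim1$ respectively. So $\E|\mathcal R|\lesssim n^{-1/2}$.

The variable $\psi^TG^i\psi/P$ has mean $t_i$ and standard deviation $\lesssim\|\Sigma\|_F/P\lesssim1/n$. Every fixed moment of $\|\psi\|^2/P$ is $\lesssim1$. By~\eqref{eq:denominator} and H\"older's inequality, the rank-one term has mean $-ct_2/(1+ct_1)$ up to an error $\lesssim n^{-1/2}$.

The linear term has mean zero. The quadratic term has mean $\alpha^2\,\E\tr(G^2Q'GQ')$. As before, replace $Q'$ by $R(g)\tilde B'R(g)^T$ using~\eqref{eq:small}, and then replace $m_{G^i}(g)$ by $\bar m_{G^i}$ using~\eqref{eq:m}. This gives $\alpha^2q$ up to an error $\lesssim n^{-1/2}$.

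Subtracting the two expansions proves Proposition~\ref{prop:step}.\qed

\subsection{The tangent kernel}\label{app:kernel}
We prove Theorem~\ref{thm:kernel} and Corollary~\ref{cor:invariance}. Constants in $O(\cdot)$ may depend on $K$ and $L$.

\paragraph{Regularizing the backward pass.}
Let $y^\circ$ be the signals computed with clipping. For the ReLU, also replace the gate $\sigma'(h)$ by $\min(1,\max(0,\Lambda h))$. Then $(y^\circ,B)$ with $B=0$ satisfies Observation~\ref{obs:lip}, and $\|y\|,\|y^\circ\|=O(\sqrt n)$.

At each layer, the new error in $\delta^l$ is supported on irregular triples and is at most $K|\beta^l_{\mu j}|$ there. The error inherited from the layer above is multiplied by at most $K^2$. So~\eqref{eq:irregular} gives
\begin{equation}\label{eq:close}
\frac1P\sum_\mu\|y_\mu-y^\circ_\mu\|^2=o_p(n),\qquad\frac1P\sum_\mu\|\phi(y_\mu)-\phi(y^\circ_\mu)\|^2=o_p(n^2).
\end{equation}
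The Hoffman--Wielandt inequality for singular values now shows that $d(\rho_\Theta,\rho_{\Theta^\circ})\xrightarrow{p}0$, where $\Theta^\circ$ is the kernel built from $y^\circ$.

\paragraph{The population law.}
The proof of Theorem~\ref{thm:hessian} uses only formula~\eqref{eq:H} and Observation~\ref{obs:lip}. Apply it to $y^\circ$ with $c_\mu=1$ and $r_\mu=0$, and let $C$ be the population covariance of $y^\circ$. The matrices $\frac1P\sum_\mu\phi(y^\circ_\mu)\phi(y^\circ_\mu)^T$ and $\Theta^\circ$ have the same non-zero eigenvalues.

Since $\tr\Sigma(C)\le\E\|g\|^4=O(n^2)$, the distributions $\rho_{\Sigma(C)}$ lie in a weakly compact set. Theorem~\ref{thm:mp}, applied along subsequences, therefore holds uniformly over these covariances. It follows that
\[
d\big(\rho_{\Theta^\circ},\mathcal M_{D/P}(\rho_{\Sigma(C)})\big)\xrightarrow{p}0,
\]
uniformly in $\theta$.

\paragraph{Passing to the empirical covariance.}
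Let $\tilde y$ be the centered version of $y^\circ$. For fixed $\theta$ and $\|U\|_F=1$, Lemma~\ref{lem:moments} gives $\tr\big(U(\tilde y\tilde y^T-C)\big)=O_*(1)$. By~\eqref{eq:subexp}, the average of this variable over the training set exceeds $n^{1/10}$ with probability at most $2^P\exp(-\Lambda^{-k}n^{2+1/10})$. The same bound holds for $e\cdot\tilde y$ when $\|e\|=1$.

A union bound over nets for $U$, $e$ and $\theta$ costs a factor $\exp(O(n^2\log n))$. So with probability tending to one, the empirical covariance $\hat C^\circ$ of $y^\circ$ satisfies $\|\hat C^\circ-C\|_F\lesssim n^{1/5}$ for all $\theta$. By~\eqref{eq:wick} and~\eqref{eq:cumulants},
\[
\|\Sigma(\hat C^\circ)-\Sigma(C)\|_F\lesssim n^{7/10}.
\]
This is $o(\sqrt D)$, so the two ESDs are close by the Hoffman--Wielandt inequality.

It remains to compare $\hat C^\circ$ with $\hat C$. Given the training set, let $\zeta_\mu$ be independent standard Gaussians. Let $\hat g$ be $P^{-1/2}\sum_\mu\zeta_\mu y_\mu$ with the $y_\mu$ centered by their empirical mean, and define $\hat g^\circ$ in the same way from the $y^\circ_\mu$. These Gaussian vectors have covariances $\hat C$ and $\hat C^\circ$. By~\eqref{eq:close} and the equivalence of Gaussian moments,
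\[
\E_\zeta\|\phi(\hat g)-\phi(\hat g^\circ)\|^2=o_p(n^2).
\]
The square roots of the eigenvalues of $\Sigma(\hat C)$ are the singular values of the map $V\mapsto V\cdot(\phi(\hat g)-\E_\zeta\phi(\hat g))$ from $\R^D$ to $L^2$, and likewise for $\hat C^\circ$. One more application of Hoffman--Wielandt gives $d(\rho_{\Sigma(\hat C)},\rho_{\Sigma(\hat C^\circ)})\xrightarrow{p}0$.

The map $(\gamma,\nu)\mapsto\mathcal M_\gamma(\nu)$ is uniformly continuous on compact sets, so Theorem~\ref{thm:kernel} follows.

\paragraph{Invariance.}
The Stieltjes transform $m$ of $\mathcal M_\gamma(\nu)$ is a non-constant holomorphic function, so its range is open. On that range, \eqref{eq:mp} determines
\[
\int\frac{t\,d\nu(t)}{1+tm}=\frac1m\Big(1-\int\frac{d\nu(t)}{1+tm}\Big).
\]
This gives the Stieltjes transform of $\nu$ on an open set, and hence determines $\nu$. Thus $(\gamma,\nu)\mapsto(\gamma,\mathcal M_\gamma(\nu))$ is a continuous injection. On a compact set its inverse is uniformly continuous. Together with Theorem~\ref{thm:kernel}, this proves Corollary~\ref{cor:invariance}.\qed

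\end{document}
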